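# Tight bounds for the metric Multiple Steiner TSP with Order constraints and a fixed number of demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Multiple Steiner TSP with Order constraints on complete graphs with metric costs, for a fixed number $p\ge2$ of demands having arbitrarily many terminals. Joining consecutive terminals directly gives a $p$-approximation. We prove that achieving ratio $p-\varepsilon$ is NP-hard. We then study the relaxation given by all inequalities that are valid for some $r<p$ of the demands, and show that its worst-case integrality gap is exactly $\lceil p/r\rceil$. Using a recent theorem of Pelleriti and Pokutta, we show that the gap remains at least $\lceil p/r\rceil-\varepsilon$ when any cost-independent linear or semidefinite formulation of size $2^{|V|^\delta}$ is added, where $\delta>0$ depends on $p$, $r$ and $\varepsilon$.

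*Keywords:* Steiner TSP, order constraint, inapproximability, integrality gap, extended formulation.

## 1 Introduction

In a survivable IP-over-WDM network, each traffic demand needs an optical cycle that meets its terminals in a prescribed order. A link is paid for once, however many demands use it. Borne, Mahjoub and Taktak [4] modelled this as the Multiple Steiner TSP with Order constraints, also called the MSOND problem. They studied its polytope on complete graphs and gave four classes of valid inequalities. They observed root gaps below 10%, and suggested that larger instances would need further inequalities. Gabrel et al. [7] showed NP-hardness for general costs, already with one demand, and the polyhedral study was continued in [9].

We ask how much further inequalities, or any other efficient method, can achieve in the worst case. We take metric costs. One demand is then trivial, unlike in the Ordered TSP [3] where all nodes must be visited, so the whole difficulty lies in sharing links.

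For every fixed number $p\ge 2$ of demands, and with no bound on the number of terminals, we show that no polynomial algorithm guarantees a constant ratio below $p$ unless P = NP. Ratio $p$ is obtained by ignoring sharing altogether. We also show that describing the polytope of every set of $r$ demands completely leaves a worst-case gap of exactly $\lceil p/r\rceil$, and that small extended formulations do not reduce it. In particular, solving every subproblem with $p-1$ demands still leaves a factor 2.

To our knowledge, no approximation threshold has been published for the metric problem. The closest results concern robust network design. With a finite list of traffic matrices there is no approximation scheme, even on rings [10]. With a polytope of traffic matrices there is no constant ratio [1]. Neither gives a threshold for a fixed number of scenarios.

Our proofs use several known ideas. Combining a two-prover game with a random graph having few short cycles follows Andrews [2]. Labels that assign values to a whole ball come from Dinur's graph powering [5]. We use Raz's parallel repetition theorem [12] and Schoenebeck's hierarchy lower bound [13]. The bound on extended formulations is a reduction from a theorem in the preprint [11], which strengthens earlier bounds such as [8]. The other results do not depend on [11].

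Section 2 recalls the formulation, and Section 3 defines the relaxations and states the results. Section 4 builds a family of instances, whose optimal cost is estimated in Section 5. Section 6 derives the main theorems.

## 2 Notations and formulation

Let $G=(V,E)$ be a complete graph with positive costs $c$ satisfying the triangle inequality. Let $K=\{1,\dots,p\}$ be the set of demands. Demand $k$ is a cyclic sequence $(w^k_1,\dots,w^k_{n_k})$ of $n_k\ge3$ distinct *terminals*, and $T$ denotes the collection of these sequences. Two consecutive terminals form a *section*. Let $G^{k,j}$ be $G$ without the terminals of $k$ other than $w^k_j$ and $w^k_{j+1}$. The formulation of [4] minimizes $cy=\sum_e c(e)y_e$ over the 0/1 vectors $(x,y)$ such that

$$x^k(\delta_{G^{k,j}}(W))\ge1\quad\text{for all }k,\ j\text{ and }W\text{ separating }w^k_j\text{ from }w^k_{j+1},\tag{1}$$

$$x^k(\delta(v))\le2\quad\text{for all }k\in K,\ v\in V,\tag{2}$$

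$$x^k_e\le y_e\quad\text{for all }k\in K,\ e\in E.\tag{3}$$

In a solution, $x^k$ contains a cycle visiting the terminals of $k$ in order. Conversely, any such cycles, together with any $y$ containing them, form a solution. We write OPT for the optimal cost and MSOND$(G,K,T)$ for the convex hull of the solutions.

**Remark 2.1** The sections of one demand are routed on edge-disjoint paths, so the costs of these paths sum to at most $cy$.

**Remark 2.2** A point of MSOND$(G,K,T)$ stays in this polytope when $y$ is increased within $[0,1]^E$.

## 3 Associated relaxations

For $R\subseteq K$, let MSOND$(G,R,T)$ be the polytope of the instance that keeps only the demands of $R$, and let $x^R=(x^k)_{k\in R}$. Define

$$P_r=\{(x,y):\ (x^R,y)\in \mathrm{MSOND}(G,R,T)\ \text{ for all }R\subseteq K,\ |R|=r\}.$$

Then $P_1\supseteq\dots\supseteq P_p=\mathrm{MSOND}(G,K,T)$. Every inequality of [4] concerns one demand, so $P_1$ is at least as strong as the relaxation used there.

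The *gap* of a relaxation is OPT divided by the infimum of $cy$ over it. A convex set has a *formulation of size* $\sigma$ if it is a linear image of a set given by equations and a linear matrix inequality of order $\sigma$. This includes linear programs with $\sigma$ inequalities and any number of extra variables.

**Proposition 3.1** *The metric problem has a polynomial $p$-approximation and a linear relaxation of polynomial size with gap at most $p$. The gap of $P_r$ is at most $\lceil p/r\rceil$.*

**Proof.** Let $c_k=\sum_jc(w^k_jw^k_{j+1})$. Joining consecutive terminals directly costs at most $\sum_kc_k$. Consider the relaxation that sends one unit of flow for each section, the total flow of demand $k$ on $e$ being at most $x^k_e\le y_e$. By the triangle inequality its value is at least $\max_kc_k$. This proves the first sentence.

Now cover $K$ by $\lceil p/r\rceil$ sets of size $r$. If $(x,y)\in P_r$, each of these sets has a solution of cost at most $cy$. The union of these solutions is feasible for $K$. □

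The next three theorems show that these bounds cannot be improved.

**Theorem 3.2** *For every fixed $p\ge2$ and $\varepsilon>0$, it is NP-hard to approximate the metric problem with $p$ demands within $p-\varepsilon$. This holds even if the costs are integers bounded in terms of $p$ and $\varepsilon$.*

**Theorem 3.3** *For $1\le r<p$, the supremum of the gap of $P_r$ over metric instances with $p$ demands is $\lceil p/r\rceil$.*

**Theorem 3.4** *Let $1\le r<p$ and $\varepsilon>0$. There are $\delta>0$ and infinitely many triples $(G,K,T)$, with $G$ complete and $|K|=p$, having the following property. If $Q\supseteq\mathrm{MSOND}(G,K,T)$ has a formulation of size at most $2^{|V|^\delta}$, then $Q\cap P_r$ has gap at least $\lceil p/r\rceil-\varepsilon$ for some metric cost.*

The size bound applies only to $Q$. All inequalities of $P_r$ are allowed in addition.

## 4 A family of instances

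An *$L$-system* $\varphi$ consists of $\nu$ constraints, each on at most three Boolean variables, such that each variable occurs in at least one and at most $L$ constraints. It is *$\gamma$-unsatisfiable* if every assignment violates at least $\gamma\nu$ constraints.

Fix $1\le r<p$, $L$, $\gamma>0$ and an integer $a\ge3$ that controls the accuracy. Put

$$D=a^3,\qquad \lambda=\frac1{24\,p\,a\,2^D},\qquad h=\frac{2pa^3}{\lambda}.$$

An integer $t$ will be chosen in Lemma 5.1. A *constant* is a number depending only on $p,r,L,\gamma,a,t$.

We build a graph in which all demands use the same expensive edges, and then replace each of these edges by several labelled copies. A satisfying assignment lets all demands use the same copies. If $\varphi$ is far from satisfiable, $r+1$ demands will rarely be able to do so.

### 4.1 Sites and labels

Define an edge-coloured graph $H$ as follows. Start with one node for each constraint and each variable. For each constraint $C$, each variable $v$ of $C$ and each set $\{k_1<\dots<k_{r+1}\}\subseteq K$, add a new path from $C$ to $v$ whose edges have colours $k_1,\dots,k_{r+1}$ in this order. The degrees of $H$ and the ratio $|V(H)|/\nu$ are bounded in terms of $p$ and $L$.

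A *$k$-class* of $H$ is a component of the spanning subgraph formed by the edges of colour $k$. It is a star or a single node. Let $z$, depending only on $p$ and $L$, bound the class sizes.

The elements $u=(u(1),\dots,u(t))$ of $U=V(H)^t$ are called *sites*. A $k$-class of $U$ is a product of $t$ $k$-classes of $H$. For each $k$, these classes partition $U$. Their sizes divide $m=(z!)^t$.

For $R\subseteq K$, an *$R$-component* is a block of the equivalence relation on $U$ generated by the $k$-classes with $k\in R$.

**Remark 4.1** If $|R|=r$, the $R$-components have size bounded by a constant. Indeed, each added path has a colour outside $R$, so the edges of $H$ with colours in $R$ form components of bounded size. Every $R$-component lies in a product of $t$ of them.

Put

$$g=a^2mD,\qquad \rho=2(r+1)a^2m+r+1 .$$

Let $\mathrm{Var}(u)$ be the set of variables within distance $\rho$ in $H$ of some coordinate of $u$. A *label* of $u$ is an assignment to $\mathrm{Var}(u)$. Labels of different sites are regarded as different. A label is *valid* if it satisfies every constraint whose variables all lie in $\mathrm{Var}(u)$. Two labels are *compatible* if they agree on their common variables.

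Let $\Gamma$ be the graph on the valid labels in which two labels are adjacent if they are compatible and their sites lie in a common class.

### 4.2 The base graph

Let $N_0$ be a large constant and $N=mN_0$. For each demand $k$ and each $k$-class $Z$ of $U$, create $|Z|N_0$ *lines*. Each carries a sequence $(\omega_1,\dots,\omega_m)$ listing every site of $Z$ exactly $m/|Z|$ times. A pair $(\ell,i)$, where $\ell$ is a line and $1\le i\le m$, is a *visit* to $\omega_i$. Each demand has $n=|U|N_0$ lines and makes $N$ visits to each site.

Arrange the lines of each demand cyclically and put a new terminal between consecutive lines. The lines will be the sections of that demand.

For $u\in U$, $d\le D$ and $q\le N$, create an edge $e(u,d,q)$ with two new ends, an entry and an exit. These edges are the *trunks* of $u$. The total number of trunks is

$$\tau=|U|DN=nmD.$$

For each $k,u,d$, choose a bijection $f_{k,u,d}$ from the visits of demand $k$ to $u$ onto $\{1,\dots,N\}$. A line $\ell$ of demand $k$ becomes a path between its two terminals. It crosses, from entry to exit, the trunks

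$$e\big(\omega_i,\ d,\ f_{k,\omega_i,d}(\ell,i)\big)$$

in lexicographic order of $(i,d)$. Its edges have the following lengths.

| Edge | Position | Length |
|---|---|---|
| trunk | as above | $a$ |
| link | between consecutive trunks of one visit | $1$ |
| connector | between consecutive visits | $D$ |
| lead | at each of the two terminals | $mD$ |

The lines of demand $k$ form a cycle $B_k$ containing every trunk exactly once. Let $B$ be the simple graph $B_1\cup\dots\cup B_p$. Its degrees are at most $p+1$. The edges of a line other than trunks have total length at most $4mD$, so

$$\mathrm{length}(B)\le(a+4p)\tau.\tag{4}$$

A line is *tree-like* if the edges of $B$ on walks of at most $g$ edges from its first terminal form a tree. A site is *expanding* if every set $A$ of at most $\lambda N$ visits to it, from any demands, covers at least $(D-2)|A|$ distinct trunks.

**Lemma 4.2** *For a suitable constant $N_0$, one can find in polynomial time bijections for which at most $2pn/a$ lines are not tree-like and at most $2|U|/a$ sites are not expanding.*

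**Proof.** Choose the bijections uniformly and independently.

Fix a set $A$ of $s\le\lambda N$ visits to a site, and reveal their $Ds$ trunks one at a time. Each repeats an earlier trunk with conditional probability at most $s/(N-s)\le2s/N$. Hence $A$ covers fewer than $(D-2)s$ trunks with probability at most $2^{Ds}(2s/N)^{2s}$. There are at most $(\mathrm e pN/s)^s$ such sets. So the site fails to be expanding with probability at most

$$\sum_{s\ge1}(4\mathrm e\,p\,2^D\lambda)^s\le\sum_{s\ge1}(2a)^{-s}\le1/a .$$

Next, view $B$ as $p$ disjoint cycles whose trunks are glued in random groups of $p$. Explore $B$ from a terminal by breadth-first search to depth $g+1$, revealing a group when one of its members is first met. At most $J$ groups are revealed, where $J$ depends only on $p$ and $g$. Each newly revealed member is uniform among at least $N-J$ trunks of its cycle.

Thus, with probability $1-O(1/N)$, the starting terminal and the newly revealed members are pairwise more than $2g+4$ edges apart whenever they lie on the same cycle. The explored graph then consists of disjoint arcs of the cycles, each arc after the first being glued to the earlier ones along one trunk. It is therefore a tree. For large $N_0$, a line fails to be tree-like with probability at most $1/a$.

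The fraction of failing lines plus the fraction of failing sites now has expectation at most $2/a$. Each site meets at most $pN$ lines, and each line meets at most $m$ sites and has two neighbours on its cycle. So each failure event depends on a constant number of bijections, known in advance. The method of conditional expectations gives the required choice. □

### 4.3 The instance

Define a graph $G^*$ by keeping the terminals and replacing every other node of $B$ by one copy for each label of its site. Join:

- copies of the two ends of a trunk or link, when their labels are equal;
- copies of the two ends of a connector, when their labels are compatible;
- the terminal of a lead to every copy of its other end.

Each copy of an edge keeps its length. Forgetting labels projects walks of $G^*$ to walks of $B$.

Let $G_\varphi$ be the subgraph of $G^*$ induced by the terminals and the nodes with valid labels. The instance is the complete graph $G$ on $V=V(G^*)$, with the $p$ demands above and the metric

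$$c_\varphi(vv')=\min\{g,\ \mathrm{dist}_{G_\varphi}(v,v')\}.$$

The distance is infinite if a node lies outside $G_\varphi$. We have $|V|=O(\nu^t)$, and the construction takes polynomial time.

**Remark 4.3** The triple $(G,K,T)$ and the graph $G^*$ depend only on which variables occur in which constraints. The constraints themselves affect only the costs.

Any assignment $\xi$ gives pairwise compatible labels $\xi|_{\mathrm{Var}(u)}$. These select a copy of $B$ in $G^*$, which is a feasible solution. If $\xi$ satisfies $\varphi$, this copy lies in $G_\varphi$. By (4),

$$\mathrm{OPT}\le(a+4p)\tau\quad\text{if }\varphi\text{ is satisfiable}.\tag{5}$$

## 5 Cost of an optimal solution

Let $R\subseteq K$ with $|R|=r+1$. A set $X$ of valid labels is an *$R$-core* if the following two conditions hold.

(i) More than $|U|/a$ sites have a label in $X$, and no site has more than $h$.

(ii) Let $\alpha\in X$ and $k\in R$, and let $Z$ be the $k$-class of the site of $\alpha$. At least $|Z|/D$ sites of $Z$ have a label in $X$ within distance $a^2m$ of $\alpha$ in $\Gamma$.

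We use the parallel repetition theorem [12] in the following form. If a two-prover game with at most eight answers per prover has value at most $1-\gamma'$, its $t$-fold repetition has value at most $\theta^t$, where $\theta<1$ depends only on $\gamma'>0$.

**Lemma 5.1** *There is $t$, depending only on $p,r,L,\gamma,a$, such that no $\gamma$-unsatisfiable $L$-system has an $R$-core for any $R$.*

**Proof.** Let $R=\{k_1<\dots<k_{r+1}\}$ and consider the following game. Choose $v_0\in V(H)$ uniformly. For $j=1,\dots,r+1$, choose $v_j$ uniformly in the $k_j$-class of $v_{j-1}$. The first prover receives $v_0$ and the second receives $v_{r+1}$.

The provers win automatically unless $v_0$ is a constraint and $v_{r+1}$ is one of its variables. In that case the first must give a satisfying assignment of the constraint, and the second must give the same value to the variable.

The answers of the second prover form an assignment. For each constraint $C$ that it violates, the provers lose on some pair $(C,v)$. This pair is asked with probability at least $z^{-(r+1)}/|V(H)|$. So the value is at most $1-\gamma'$, where $\gamma'>0$ depends only on $p,r,L,\gamma$. Choose $t$ with

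$$\theta^t<a^{-1}D^{-p}h^{-2}.$$

The right-hand side does not involve $m$ or $\rho$, so this choice is not circular.

The questions of the repeated game are the ends of a random sequence $u_0,\dots,u_{r+1}$ of sites, where $u_0$ is uniform and $u_j$ is uniform in the $k_j$-class of $u_{j-1}$. Suppose that $X$ is an $R$-core. Apply (i) once and (ii) $r+1$ times. With probability at least $a^{-1}D^{-p}$, the sites $u_0$ and $u_{r+1}$ have labels in $X$ at distance at most $(r+1)a^2m$ in $\Gamma$.

Number the labels of $X$ at each site. For some $b,b'\le h$, with probability at least $a^{-1}D^{-p}h^{-2}$, this happens for the $b$-th label $\alpha$ of $u_0$ and the $b'$-th label $\alpha'$ of $u_{r+1}$. Let the provers answer according to these labels, and arbitrarily when they do not exist.

We check that they win in this event. Suppose that $u_0(i)$ is a constraint $C$ and that $u_{r+1}(i)$ is a variable $v$ of $C$. As $\alpha$ is valid, it satisfies $C$. An edge of $\Gamma$ moves each coordinate by at most 2 in $H$, and $v$ is within distance $r+1$ of $C$. By the choice of $\rho$, every label on a shortest path from $\alpha$ to $\alpha'$ assigns a value to $v$. Compatibility gives $\alpha(v)=\alpha'(v)$.

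The repeated game thus has value greater than $\theta^t$, a contradiction. □

From now on $t$ is given by Lemma 5.1. Put $\kappa=p^2+6p+3+2^p(p+1)$, and assume $a>\kappa$.

**Theorem 5.2** *If $\varphi$ is $\gamma$-unsatisfiable, then $\mathrm{OPT}\ge\lceil p/r\rceil(a-\kappa)\tau$.*

**Proof.** Let $(x,y)$ be a solution. We may assume $c_\varphi y\le pa\tau$.

*Step 1: labelling the trunks.* Call a line *good* if it is tree-like and its section is routed at cost less than $g$. By Remark 2.1, each demand has at most $pa\tau/g=pn/a$ sections of cost at least $g$. With Lemma 4.2, at most $(p^2+2p)n/a$ lines are not good.

Fix a shortest path in $G_\varphi$ for each edge of $G$ of cost less than $g$. Substituting these paths turns the route of a good line $\ell$ into a walk $W_\ell$ of $G_\varphi$ of length less than $g$.

The line $\ell$ has $2mD+1\le g$ edges. Hence both $\ell$ and the projection of $W_\ell$ lie in the tree around the first terminal of $\ell$. The projection therefore traverses every edge of $\ell$, and the first traversals occur in the order of $\ell$.

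*Mark* the first traversal of each trunk $e$ of $\ell$. Let $\alpha_k(e)$ be the label of the copy used, where $k$ is the demand of $\ell$. All these copies lie on the fixed paths of edges bought by $y$. Thus

$$c_\varphi y\ \ge\ a\sum_{e\text{ trunk}}\big|\{\alpha_k(e):k\in K\}\big|,\tag{6}$$

where undefined values are omitted.

Cut $W_\ell$ into *pieces* at every terminal it meets. Each piece begins with a lead, so there are at most $a^2$ pieces. Also, $W_\ell$ traverses connectors and leads at most $g/D=a^2m$ times, and labels change only there. In particular, any two labels in one piece are within distance $a^2m$ in $\Gamma$.

*Step 2: few labels can be shared.* For a label $\alpha$, let $A_\alpha$ be the set of visits of good lines in which some marked traversal has label $\alpha$. Along a good line there are $m$ visits and at most $a^2m$ changes of label. Hence

$$\sum_\alpha|A_\alpha|\le2pa^2nm=2p\tau/a.\tag{7}$$

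Call $\alpha$ *heavy* if $|A_\alpha|>\lambda N$, and *light* otherwise. Since $nm=|U|N$, inequality (7) shows that there are at most $h|U|/a$ heavy labels. So at most $|U|/a$ sites have more than $h$ of them.

Let $\alpha$ be a light label of an expanding site. If $\alpha_k(e)=\alpha_{k'}(e)=\alpha$ with $k\ne k'$, then $e$ belongs to two visits of $A_\alpha$. By expansion there are at most $2|A_\alpha|$ such trunks.

Discard the following trunks:

- those on a line that is not good, at most $(p^2+2p)\tau/a$;
- those of a site that is not expanding or has more than $h$ heavy labels, at most $3\tau/a$;
- any other trunk on which two demands have the same light label, at most $4p\tau/a$ by (7).

On each remaining trunk all $p$ labels are defined, and any label used twice is heavy.

*Step 3: $r+1$ demands rarely agree.* For $|R|=r+1$, let $F_R$ be the set of remaining trunks $e$ on which the labels $\alpha_k(e)$, $k\in R$, coincide. We claim that

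$$|F_R|\le(p+1)\tau/a.\tag{8}$$

Suppose not. Start with $F=F_R$. While some piece of a demand of $R$ contains the marked traversals of at least one but fewer than $m$ trunks of $F$, delete these trunks from $F$. There are at most $pna^2$ pieces, and each is treated at most once. At most $pna^2m=p\tau/a$ trunks are deleted, so $|F|>\tau/a$ at the end.

Let $X$ be the set of common labels of the trunks of $F$. These labels are valid and heavy. Each site has $\tau/|U|$ trunks, so $X$ satisfies (i).

To check (ii), let $\alpha\in X$ be the common label of $e\in F$, and let $k\in R$. Let $\ell$ be the line of demand $k$ through $e$. Its class $Z$ is the $k$-class of the site of $\alpha$. The piece of $W_\ell$ containing the marked traversal of $e$ contains those of at least $m$ trunks of $F$. Each site of $Z$ carries exactly $mD/|Z|$ trunks of $\ell$, so these trunks belong to at least $|Z|/D$ sites. Their labels lie in $X$ and, by Step 1, are within distance $a^2m$ of $\alpha$.

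Thus $X$ is an $R$-core. This contradicts Lemma 5.1 and proves (8).

*Step 4: counting.* At least $(1-\kappa/a)\tau$ trunks are neither discarded nor in any $F_R$. On such a trunk each label is used by at most $r$ demands, so at least $\lceil p/r\rceil$ labels occur. The result follows from (6). □

## 6 Hardness and integrality gaps

Given $\varepsilon>0$, choose $a>\kappa$ so large that

$$\left\lceil\frac pr\right\rceil\frac{a-\kappa}{a+4p+1}>\left\lceil\frac pr\right\rceil-\varepsilon.\tag{9}$$

**Proof of Theorem 3.2.** For some $\gamma>0$, it is NP-hard to distinguish satisfiable from $\gamma$-unsatisfiable 3-SAT formulas in which each variable occurs five times [6]. Apply the construction with $r=1$ and $L=5$. By (5), Theorem 5.2 and (9), a $(p-\varepsilon)$-approximation distinguishes the two cases. All costs are integers between 1 and $g$. □

We now build fractional points. By Remark 4.1, there is a constant $s\ge3$ such that $|\bigcup_{u\in Y}\mathrm{Var}(u)|\le s$ for every $R$-component $Y$ with $|R|=r$.

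Let $\mathcal M$ be the Sherali–Adams polytope of level $s$. A point $\mu\in\mathcal M$ gives a probability distribution on the assignments of every set of at most $s$ variables, consistently under restriction. This polytope has polynomial size. Every assignment $\xi$ defines a point $\mu^\xi\in\mathcal M$. We write

$$\mathrm{viol}_\varphi(\mu)=\sum_C\Pr\nolimits_\mu[C\text{ is violated}].$$

Define a linear map $\Psi(\mu)=(x,y)$ as follows. For an edge $e$ of $G^*$, let $y_e$ be the probability under $\mu$ of the partial assignment given by the labels at its ends. Let $x^k_e=y_e$ if $e$ projects to an edge of $B_k$. All other coordinates are zero. Then $\Psi(\mu^\xi)$ is the feasible solution selected by $\xi$ in Section 4.3.

**Lemma 6.1** *We have $\Psi(\mathcal M)\subseteq P_r$.*

**Proof.** Let $\mu\in\mathcal M$, $(x,y)=\Psi(\mu)$ and $|R|=r$. Independently for each $R$-component $Y$, draw from $\mu$ an assignment to $\bigcup_{u\in Y}\mathrm{Var}(u)$. This gives one label to every site.

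A line of a demand $k\in R$ visits only one $R$-component, so its labels are compatible. The labels therefore select a copy of $B_k$ in $G^*$. The expected incidence vector of this copy is $x^k$.

The union of these $r$ cycles contains an edge $e$ of $G^*$ with probability $y_e$ if $e$ projects into some $B_k$ with $k\in R$, and with probability zero otherwise. By Remark 2.2, $(x^R,y)\in\mathrm{MSOND}(G,R,T)$. □

**Lemma 6.2** *There is a constant $\eta\in(0,1/4]$ such that, if $\mu\in\mathcal M$ and $\mathrm{viol}_\varphi(\mu)\le\eta\nu$, then $(x,y)=\Psi(\mu)$ satisfies $c_\varphi y\le(a+4p+1)\tau$.*

**Proof.** Let $\iota_u$ be the probability under $\mu$ that the label of $u$ is invalid. Let $b$ be a constant bounding the size of balls of radius $\rho$ in $H$. A given variable belongs to $\mathrm{Var}(u)$ for at most $tb|U|/|V(H)|\le tb|U|/\nu$ sites. A union bound gives

$$\sum_u\iota_u\le tb\,|U|\,\mathrm{viol}_\varphi(\mu)/\nu .$$

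The values of $y$ on the copies of an edge of $B$ sum to 1. A copy costs at most its length if it lies in $G_\varphi$, and at most $g$ otherwise. Each site has $2DN$ nodes in $B$, all of degree at most $p+1$. With (4), we obtain

$$c_\varphi y\le(a+4p)\tau+2DN(p+1)g\sum_u\iota_u .$$

It suffices to take $\eta=1/(2(p+1)gtb)$. □

**Proof of Theorem 3.3.** The upper bound is in Proposition 3.1. For the lower bound, take a random system of equations modulo 2, with three variables per equation and a large constant number of equations per variable. With high probability, every assignment violates at least a third of the equations. Moreover, for every fixed level, the Sherali–Adams polytope has a point that satisfies each equation with probability one [13].

Delete the equations containing a variable that occurs more than $L$ times, and then the unused variables. For a large absolute constant $L$, Markov's inequality shows that at most a twelfth of the equations are deleted with probability at least $1/2$.

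We obtain a $\frac14$-unsatisfiable $L$-system $\varphi$ and a point $\mu\in\mathcal M$ with $\mathrm{viol}_\varphi(\mu)=0$. Lemmas 6.1 and 6.2, Theorem 5.2 and (9) show that $P_r$ has gap at least $\lceil p/r\rceil-\varepsilon$. □

For the last proof we need the following result. It is Main Theorem 2 of [11] with $\Delta=1/4$.

**Theorem 6.3 (Pelleriti and Pokutta)** *There is $L$ such that, for every sufficiently large multiple $\nu$ of $L$, there are a binary matrix $A$ with $\nu$ rows, three ones per row and $L$ ones per column, and a set $\mathcal B$ of right-hand sides, with the following properties.*

(i) *For $\beta\in\mathcal B$, the system $A\xi=\beta$ over $\mathbb F_2$ is $\frac14$-unsatisfiable.*

(ii) *Fix $0<\eta\le1/4$. Let $S$ be defined by equations and a linear matrix inequality, and choose a point $s_\xi\in S$ for each assignment $\xi$. Suppose that for every $\beta\in\mathcal B$ there is an affine function that is at least $\eta\nu$ on $S$ and equals, at each $s_\xi$, the number of equations of $A\xi=\beta$ violated by $\xi$. Then the matrix inequality has order $\exp(\Omega(\nu))$.*

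**Proof of Theorem 3.4.** Apply the construction to the systems $\varphi_\beta$ given by $A\xi=\beta$, for $\beta\in\mathcal B$. By Remark 4.3, they all give the same $(G,K,T)$, $\mathcal M$ and $\Psi$. Put $\delta=1/(2t)$, and let $Q$ be as in the statement. The set

$$\mathcal M_Q=\{\mu\in\mathcal M:\ \Psi(\mu)\in Q\}$$

contains every $\mu^\xi$. Since $|V|=O(\nu^t)$, it has a formulation $S$ of size $2^{|V|^\delta}+\nu^{O(1)}=\exp(O(\sqrt\nu))$.

Choose $s_\xi\in S$ projecting to $\mu^\xi$. The function $\mathrm{viol}_{\varphi_\beta}$ is affine on $S$, and at $s_\xi$ it counts the equations violated by $\xi$. Let $\eta$ be given by Lemma 6.2. For large $\nu$, Theorem 6.3(ii) yields $\beta\in\mathcal B$ and $\mu\in\mathcal M_Q$ with $\mathrm{viol}_{\varphi_\beta}(\mu)<\eta\nu$.

By Lemmas 6.1 and 6.2, the point $\Psi(\mu)$ lies in $Q\cap P_r$ and costs at most $(a+4p+1)\tau$ under $c_{\varphi_\beta}$. Theorem 5.2 and (9) complete the proof. □

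## 7 Concluding remarks

For metric costs and a fixed number $p$ of demands, the approximation threshold of the MSOND problem is $p$. Inequalities valid for $r$ demands reach exactly $\lceil p/r\rceil$ in the worst case, with or without a small extended formulation. The small gaps observed in [4] must therefore come from properties of the test instances other than the triangle inequality and the number of demands.

The proof of Theorem 5.2 uses disjointness only through Remark 2.1. It therefore also applies to the problem of buying integer capacities so that each of $p$ traffic scenarios can be routed unsplittably, where the sections of demand $k$ are the unit requests of scenario $k$. For that problem too, ratio $p-\varepsilon$ is NP-hard, while shortest-path routing achieves $p$.

Our instances have many terminals per demand, and their metrics come from graphs with few short cycles. The results do not cover short demands or Euclidean costs.
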